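# OPTIMAL CONVERGENCE ORDER AND TIME–SPACE TRADEOFFS FOR HIGH-PRECISION EIGENPAIRS OF GENERAL TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, lower bounds are proved for computing an eigenpair of a general $m$ order $n$ dimensional tensor with limited working memory, where $m$ is fixed and $n$ is large. An algorithm may read the $N$ entries adaptively, by random access, and may perform arbitrary computations. For $2\le p\le m-1$ and fixed $k$, a Chebyshev-type method refines a nonsingular eigenpair with order $p^k$, using $kN$ reads and $O(n^p)$ words of working precision. We prove that, for fixed $\delta>0$, order $(1+\delta)p^k$ requires either more than $(k+1-\delta)N$ reads or $\Omega(n^{p+1})$ words. For the Perron pair of a random positive tensor with $m\ge3$, we prove that $b\ge nN$ correct bits take $\Theta(N\log(N/S))$ reads with $S$ words of $b$ bits, where $Cn^2\le S\le cN$. In a range of lower precisions, the number of reads is determined up to $O(N)$ for algorithms whose reading order is fixed in advance.

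**Key words:** *tensor eigenvalue, order of convergence, time–space tradeoff, nonlinear equations*

**Mathematics Subject Classification:** *15A18, 15A69, 65H10, 68Q17*

## 1 Introduction

Let $m\ge2$, and let $\mathcal A$ be a real $m$ order $n$ dimensional tensor. The map $x\mapsto\mathcal Ax^{m-1}$ is unchanged by averaging over the last $m-1$ indices, so we take $\mathcal A$ to be semi-symmetric [18]. It is stored as $N=n\binom{n+m-2}{m-1}=\Theta(n^m)$ entries $a_{i\alpha}$, where

$$(\mathcal Ax^{m-1})_i=\sum_{|\alpha|=m-1}\binom{m-1}{\alpha}a_{i\alpha}x^\alpha .$$

The entries with first index $i$ form *row* $i$. An eigenpair is a solution, with $x\ne0$, of

$$\mathcal Ax^{m-1}=\lambda g(x).\tag{1.1}$$

The choices $g(x)=x^{[m-1]}=(x_i^{m-1})_i$ and $g(x)=\|x\|_2^{m-2}x$ give H-eigenvalues and Z-eigenvalues [14, 20]. The choice $g(x)=\mathcal Bx^{m-1}$ gives generalized eigenvalues [7].

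Ng et al. [17] and Kolda and Mayo [12] gave power-type methods, which keep $O(n)$ numbers besides the tensor. Ni and Qi [18] used Newton's method, which keeps $O(n^2)$ numbers. Yang and Ni [25] obtained cubic convergence. Yang, Liu and Ni [24] obtained quartic convergence by keeping an array of $n^4$ numbers, and observed that for $m>4$ their step costs almost the same as a Newton step. The reason is that the work is dominated by going through the tensor once. This raises the question of how much convergence can be obtained from a given number of accesses to the tensor. Hardness reductions do not answer it, since the Perron pair, for example, can be approximated in polynomial time [11].

The classical theory of maximal order [13, 22, 23] restricts an iteration to function values, derivatives or other linear information. Recent memory lower bounds allow arbitrary computation, but restrict access to a stream [9, 10, 21] or to a first order oracle [15, 16]. Sharan et al. [21] asked, for linear regression, what can be proved when the data are in read-only memory and can be fetched at will.

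For such random access, the method of Borodin and Cook [5], applied to algebraic problems by Abrahamson [1], needs an output larger than the memory. An eigenpair fits in the memory. Beame et al. [3, 4] proved bounds of order $N\log N$ for certain decision problems over large domains, by excluding large product sets of accepted inputs. That obstruction is absent here, because the residual of a proposed eigenpair is a sum over the entries and can be checked with $O(n)$ numbers.

In this paper, we prove random access lower bounds by following the accuracy of an algorithm through time. For fixed $m$ and large $n$, the results are as follows.

1. **Maximal order** (Theorem 5.1). Let $1\le p\le m-1$, and fix $k$ and $\delta>0$. Near any nonsingular eigenpair, order $(1+\delta)p^k$ within $(k+1-\delta)N$ reads needs $\Omega(n^{p+1})$ words. For $m\ge5$ and $(2-\delta)N$ reads, quartic convergence therefore needs the $\Omega(n^4)$ words used in [24], and any higher fixed order needs $\Omega(n^5)$.
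2. **Time–space tradeoff** (Theorem 5.5). For $m\ge3$ and independent uniform entries in $[1,2]$, computing $b\ge nN$ bits of the Perron pair with $S$ words of $b$ bits takes $\Theta(N\log(N/S))$ reads, for $Cn^2\le S\le cN$.
3. **Lower precision** (Theorem 5.6). For the same tensors, $n^s$ bits of memory with noninteger $s\in(2,m)$, and $\log n\le b\le n^c$, the least number of reads is $N(\log_{\lfloor s\rfloor}(b/\log n)+O(1))$. Here the reading order is arbitrary but does not depend on the data.

The upper bounds use a classical iteration, and the contribution is the lower bounds. Their proof borrows the colouring of time segments from [2, 3, 4] and the round-by-round viewpoint of pointer chasing [19]. The new step is an entropy inequality for the solution of (1.1). It shows that accuracy grows by a factor of at most about $p$ while a suitable set of entries stays unread.

## 2 Preliminaries

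Vectors and tensors carry the maximum norm, and linear and multilinear maps carry the induced norms. Logarithms are to base 2, and $\log^-t=\max(0,-\log t)$. Unless stated otherwise, $C,c>0$ depend only on $m$ and may change from line to line. We put $\zeta=n/(n-1)$.

We normalize $x_n=1$ and write

$$\omega=(x_1,\dots,x_{n-1},\lambda),\qquad F(\mathcal A,\omega)=\mathcal Ax^{m-1}-\lambda g(x).$$

Throughout, $g$ is real analytic on $\{x_n=1\}$, and none of its components vanishes identically.

**Definition 2.1.** A *branch* is a smooth map $\omega(\mathcal A)$ on a nonempty open set $\Omega\subset R^N$ such that $F(\mathcal A,\omega(\mathcal A))=0$ and $J(\mathcal A)=\partial_\omega F(\mathcal A,\omega(\mathcal A))$ is nonsingular.

Every nonsingular eigenpair lies on a branch, by the implicit function theorem. For $G\in R^{n\times(n-1)}$, let $\Sigma_G(\mathcal A)$ be obtained by adding to row $i$ the form

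$$x_n^{m-2}\sum_{v<n}G_{iv}\big(x_v-x_v(\mathcal A)x_n\big).\tag{2.1}$$

This keeps the eigenpair $\omega(\mathcal A)$ and adds $G$ to the first $n-1$ columns of $J$.

**Theorem 2.2** ([6])**.** *A positive tensor has a positive H-eigenvector, which is unique up to scaling. Its eigenvalue is the largest H-eigenvalue.*

This eigenpair is called the Perron pair.

**Definition 2.3.** An *algorithm with $T$ reads and $M$ bits* has at most $2^M$ states and a fixed initial state. At each of $T$ steps, it selects an entry as a function of the step number and the state. Its next state is any measurable function of the step number, the state and the exact value read. The output is a function of the last state. The algorithm is *oblivious* if the selected entry depends only on the step number. A *randomized* algorithm is a random choice of an algorithm, independent of $\mathcal A$.

This is the branching program model [5]. The tensor is read-only and is not counted in the memory. All computation is free, so a lower bound on $T$ is also a lower bound on running time.

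**Definition 2.4.** A branch has an *iteration of order $\rho$ with $T$ reads and $S$ words* if there is a constant $C_0$ with the following property. For every $\omega_0$ and all large $b$, there is a randomized algorithm with $T$ reads and $Sb$ bits which, for each $\mathcal A\in\Omega$ with $\|\omega(\mathcal A)-\omega_0\|\le2^{-b}$, returns $\omega(\mathcal A)$ within $C_02^{-\rho b}$ with probability at least $1/2$.

We use the following standard facts about differential entropy $h$ and mutual information $\mathrm I$ [8].

- **(E1)** The chain rule holds, and conditioning does not increase $h$. Conditioning on a variable with $r$ values lowers $h$ by at most $\log r$. The entropy of a law on a set is at most the logarithm of its volume.
- **(E2)** $h(X|Z)\le-\mathbb E\log\varphi_Z(X)$ whenever $\varphi_Z\ge0$ and $\int\varphi_Z\le1$.
- **(E3)** $h(\Psi_Z(X)|Z)=h(X|Z)+\mathbb E\log|\det\Psi_Z'(X)|$ for injective smooth maps $\Psi_Z$ with nonsingular derivative.
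- **(E4)** $\mathrm I(X;Y|Z)$ is at most the expected relative entropy of the conditional law of $(X,Y)$ with respect to any product law depending on $Z$. If $Y^1,\dots,Y^R$ are independent given $(X,Z)$, then $\mathrm I(X;Y^1,\dots,Y^R|Z)\le\sum_l\mathrm I(X;Y^l|Z)$.

## 3 An Algorithm of Order $p$ for Computing the Eigenpairs of Tensors

### 3.1 The iteration for a general system of nonlinear equations

Let $p\ge2$, and let $P(d)$ be the Taylor polynomial of degree $p-1$ of $F(\omega_0+d)$. Define

$$d_0=0,\qquad d_{l+1}=d_l-P'(0)^{-1}P(d_l),\quad l=0,\dots,p-2.\tag{3.1}$$

For $p=2$ and $p=3$, these are the methods of Newton and Chebyshev. For $p=4$, (3.1) differs from the method of [24] only by a cubic term in the second solve.

**Lemma 3.1.** *Let $F(\omega^*)=0$ and $\|\omega^*-\omega_0\|\le e$. Suppose that $F'(\omega_0)^{-1}$, and the derivatives of $F$ of order at most $p$ between $\omega_0$ and $\omega^*$, have norm at most $\kappa$. There is $C_1=C_1(\kappa,p)$ such that $e\le1/C_1$ implies*

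$$\|\omega_0+d_{p-1}-\omega^*\|\le C_1e^p.$$

*This remains true if each coefficient of $P$ is changed by at most $(e/n)^p$.*

*Proof.* The permitted changes alter $P$ and its derivatives by $O(e^p)$ on the unit ball. Put $d^*=\omega^*-\omega_0$, so that $P(d^*)=O(e^p)$. The map $d\mapsto d-P'(0)^{-1}P(d)$ has derivative zero at $0$, and hence Lipschitz constant $O(e)$ on the ball of radius $2e$. Thus

$$\|d_{l+1}-d^*\|\le O(e)\|d_l-d^*\|+O(e^p).$$

By induction, the iterates stay in this ball and $\|d_l-d^*\|=O(e^{l+1})$ for $l\le p-1$. □

### 3.2 The computing scheme for tensor eigenvalue problems

**Algorithm 3.1** (One step of order $p$)**.**

Step 0. Initialize $P$ with the Taylor coefficients of $-\lambda g(x)$ at $\omega_0$.

Step 1. Read each entry $a_{i\alpha}$ once, and add the Taylor coefficients of $\binom{m-1}{\alpha}a_{i\alpha}x^\alpha$ of degree less than $p$ to $P_i$.

Step 2. Factor $P'(0)$, compute (3.1), and return $\omega_0+d_{p-1}$.

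**Remark 3.2.** For $p\le m-1$, Algorithm 3.1 is oblivious, makes $N$ reads and keeps $O(n^p)$ numbers. Each entry changes only $O(1)$ of them. By Lemma 3.1, it suffices to keep $O(\log(n/e))$ bits after the binary point.

## 4 Convergence Analysis

We now bound the convergence of arbitrary algorithms. The first lemma says that independent copies of an uncertain point are good interpolation nodes. Its use of successive minors is familiar from the theory of transfinite diameter [26]. For a set $\beta$, write $y^\beta=\prod_{v\in\beta}y_v$.

**Lemma 4.1.** *Let each coordinate of a random vector $y\in R^\nu$ lie in a fixed interval of length 1, and suppose that $h_v=-h(y_v|y_1,\dots,y_{v-1},Z)$ is finite for every $v$. Let $\beta_1,\dots,\beta_R$ be distinct subsets of $\{1,\dots,\nu\}$, of which $d_v$ contain $v$. If $y^1,\dots,y^R$ are conditionally independent copies of $y$ given $Z$, then*

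$$\mathbb E\log^-\big|\det\big((y^l)^{\beta_r}\big)_{l,r}\big|\le\zeta\sum_vd_v(h_v+\log2n).$$

*Proof.* For every real $z$, the function $\min(1,|t-z|)^{-1+1/n}$ has integral at most $2n$ over an interval of length 1. By (E2),

$$\mathbb E\log^-|y^l_v-z|\le\zeta(h_v+\log2n)\tag{4.1}$$

whenever $z$ is a function of $Z$, $y^1,\dots,y^{l-1}$ and $y_1^l,\dots,y_{v-1}^l$.

Order subsets by the value of $\sum_{v\in\beta}2^v$. Let $f$ be a multilinear polynomial with leading term $y^\beta$, whose other coefficients depend on $Z,y^1,\dots,y^{l-1}$. If $v=\max\beta$, then $f=y_vf_1+f_0$. Here $f_0,f_1$ involve only earlier variables, and $f_1$ has leading term $y^{\beta\setminus\{v\}}$. Write $f=f_1\cdot(y_v+f_0/f_1)$. Induction on $|\beta|$ and (4.1) give

$$\mathbb E\log^-|f(y^l)|\le\zeta\sum_{v\in\beta}(h_v+\log 2n).$$

In particular, $f(y^l)\ne0$ almost surely, which justifies the division at each stage.

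Arrange the $\beta_r$ increasingly. The ratio of the $l$th leading principal minor to the preceding one has the form $f(y^l)$, with leading term $y^{\beta_l}$. Summing over $l$ proves the lemma. □

Given $\theta>0$ and $\nu=\lfloor\theta n\rfloor$, a *block of degree $q$* is a set of entries of the following kind. It occupies $\nu$ rows and has $R_q=\lceil\theta\nu^q\rceil$ entries in each of them. Every entry has a monomial $x^{\alpha_0}x^\beta$, where $\beta$ is a $q$-element subset of a set $V\subset\{1,\dots,n-1\}$ of size $\nu$. Both $\alpha_0$ and $V$ are common to the whole block.

**Lemma 4.2.** *Let $0<\delta\le1$. There is $\Lambda_0=\Lambda_0(m,\delta)\ge2$ such that the following holds when $K\ge1$, $\theta=\Lambda_0^{-K}$ and $\nu\ge2m$. Any sequence of $T\le(K-\delta)N$ entries can be cut into $K$ consecutive epochs, and these into at most $1/\theta$ segments in total, and some entries can be coloured red or blue, so that:*

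*(i) no segment reads both a red entry and a blue entry;*

*(ii) for every $j\le K$ and $1\le q\le m-1$, some block of degree $q$ is not read in epoch $j$, and is red for odd $j$ and blue for even $j$.*

*Proof.* We take $\Lambda_0$ large and use $n\ge\Lambda_0^K$. Call an entry light if it is read at most $2K$ times. There are $N'\ge N/2$ light entries. The other entries are read more often than the average, so the light ones are read at most $(K-\delta)N'$ times in total. Cut the sequence into $K$ epochs, each with at most $(1-\delta/K)N'+1$ light reads. Each epoch misses at least $\delta N/(4K)$ light entries.

Put $y=\delta N/(K2^{2K+3})$ and $\ell=\lfloor y/(13K^2)\rfloor\ge1$. Cut the epochs into segments of length at most $\ell$. This needs at most $KN/\ell+K\le1/\theta$ segments.

Paint every segment and every entry red or blue, independently and uniformly. An entry keeps its colour if all segments that read it have that colour. Otherwise it becomes uncoloured. Then (i) holds.

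Let $Y_j$ be the set of light entries that are missed by epoch $j$ and have the required colour. Then $\mathbb E|Y_j|\ge y$. Two entries are coloured independently unless they share a segment, so

$$\operatorname{Var}|Y_j|\le(2K\ell+1)\,\mathbb E|Y_j|.$$

By Chebyshev's inequality, $|Y_j|<y/2$ has probability at most $12K\ell/y<1/K$. Hence some painting gives $|Y_j|\ge\theta_0N$ for all $j$, where $\theta_0=\delta/(K4^{K+2})$.

Discard from $Y_j$ the at most $Cn^{m-1}$ entries whose monomial contains $x_n$ or a repeated variable. Factor each remaining monomial as $x^{\alpha_0}x^\beta$ with $|\beta|=q$, and keep the most frequent $\alpha_0$. At least $c\theta_0n^{q+1}$ entries remain.

A random $\nu$-element set $V$ contains a given $\beta$ with probability at least $(\nu/2n)^q$. Thus some $V$ retains at least $c'\theta_0n\nu^q$ entries, where $c'=c'(m)>0$. A row contains at most $\nu^q$ of them. Therefore at least $c'\theta_0n/2$ rows contain at least $c'\theta_0\nu^q/2$ each. Since $\theta\le c'\theta_0/2$, these entries contain a block. □

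A *pair* $(I,W)$ consists of a set $I$ of rows and a set $W$ of coordinates of $\omega$, with $1\le|I|=|W|<n$.

**Definition 4.3.** Let $L\ge\log2n$. A cube $Q\subset\Omega$, with sides parallel to the axes and of length at least $2^{-L}$, is *$L$-regular* for a family $\mathcal P$ of pairs if the following hold on $Q$ for all $(I,W)\in\mathcal P$.

- **(R1)** Each coordinate of $\omega$ stays in an interval of length 1, and $|x_v|\ge2^{-L}$ for all $v$.
- **(R2)** $|\det(J^{-1})_{W,I}|\ge2^{-|W|L}$.
- **(R3)** Two tensors that agree outside the rows $I$ and have the same $\omega_W$ have the same $\omega$.

**Lemma 4.4.** *Let $\mathcal A^0\in Q$, $\kappa\ge1$ and $\|(J(\mathcal A^0)_{I^c,W^c})^{-1}\|\le\kappa$. Suppose that $\|\partial_\omega F\|\le\kappa$ and $\|\partial_\omega F-J(\mathcal A^0)\|\le1/(2\kappa)$ on $Q\times\operatorname{conv}\omega(Q)$. Then (R2) and (R3) hold for $(I,W)$ whenever $2^L\ge3\kappa^3$.*

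*Proof.* For every average $\bar J$ of values of $\partial_\omega F$ on this set, $\bar J_{I^c,W^c}$ has an inverse of norm at most $2\kappa$. In (R3), the equations outside $I$ vanish at both eigenpairs $\omega,\omega'$. Hence $\bar J_{I^c,W^c}(\omega-\omega')_{W^c}=0$ for such an average, and $\omega=\omega'$.

The inverse of $(J^{-1})_{W,I}$ is the Schur complement of $J_{I^c,W^c}$ in $J$. Its norm is at most $\kappa+2\kappa^3$, which gives (R2). □

We next describe the information carried by a starting point. Let $\mathbb P$ be the uniform law on $Q$. Given a colouring, let $\Pi_0=(u,v)$ take finitely many values, where $u$ is a function of the red entries and $v$ is a function of all the others. Let $E\subset E'\subset Q$, where membership in $E'$ is determined by $\Pi_0$. We consider the following conditions, with $\gamma,M_0,b_0\ge0$.

- **(S1)** $\mathbb P(E)\ge2^{-\gamma}\mathbb P(E')>0$.
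- **(S2)** $\Pi_0$ takes at most $2^{M_0}\mathbb P(E')$ values.
- **(S3)** For $\mathcal A\in E$ and any $t$ entries in distinct rows, the values of these entries that keep $\mathcal A$ in $Q$ and leave $\Pi_0$ unchanged form a set of volume at least $2^{-tb_0}$.

Without a starting point, we take $\Pi_0$ constant, $E'=Q$, $M_0=0$ and $b_0=L$. We call this the *trivial start*.

**Theorem 4.5.** *Let $1\le p\le m-1$ and $0<\delta\le1$. There is $\Lambda=\Lambda(m,\delta)\ge2$ such that, if $K\ge1$ and $\Lambda^K\le n$, every sequence of $T\le(K-\delta)N$ entries has a colouring and a family $\mathcal P$ of at most $n^3$ pairs with the following property.*

*Let $Q$ be $L$-regular for $\mathcal P$, and assume (S1)–(S3). If a deterministic oblivious algorithm with this sequence and $M$ bits returns $\omega(\mathcal A)$ within $\varepsilon$ for all $\mathcal A\in E$, then*

$$\log\frac1{2\varepsilon}\le B:=\zeta^K\left[p^{K-1}b_0+s_K\left(CL+\Lambda^K\Big(\frac{M+M_0}{n^{p+1}}+\frac\gamma n\Big)\right)\right],\tag{4.2}$$

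*where $s_K=1+p+\dots+p^{K-1}$. If $p\le m-2$ and only $\lambda(\mathcal A)$ is returned within $\varepsilon$, then $\log(1/2\varepsilon)\le2B+\gamma$.*

*Proof.* Put $\Lambda=(2\Lambda_0)^{m+3}$, so that Lemma 4.2 applies. For each epoch $j$, take a block $U_j$ of degree $q_j=p$ as in that lemma. For the last assertion, take $q_K=p+1$ instead. Let $I_j(t)$ be the first $t$ rows of $U_j$.

For each row of $U_{j+1}$, order the $\nu$ variables of that block by decreasing number of occurrences in the sets $\beta$ of the row. Put into $\mathcal P$ every pair $(I_j(t),W)$ in which $W$ consists of the first $t$ variables of one of these orders. Add $(I_K(\nu),\{1,\dots,\nu\})$ and $(I_K(1),\{n\})$. Both choices of $q_K$ together give at most $n^3$ pairs.

From now on, $\mathcal A$ is uniform on $E$, and all entropies and expectations refer to this law. Let $\Pi_j$ consist of $\Pi_0$ and the states at the ends of all segments in the first $j$ epochs. Define

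$$Z_j=(\Pi_j,\text{ all entries outside }U_j),\qquad \Delta_j(W)=-h(\omega_W|Z_j).$$

Since $U_j$ is not read in epoch $j$,

$$Z_j\text{ is determined by }\Pi_{j-1}\text{ and the entries outside }U_j.\tag{4.3}$$

If a variable $Z$ determines $\Pi_0$, then $\mathbb P(E|Z)$ vanishes outside $E'$. Jensen's inequality and (S1) give

$$\mathbb E\log\frac1{\mathbb P(E|Z)}\le\log\mathbb E\frac1{\mathbb P(E|Z)}\le\log\frac{\mathbb P(E')}{\mathbb P(E)}\le\gamma.\tag{4.4}$$

Put $D=M/\theta+M_0+\gamma$ and $\eta_q=D/R_q+\gamma$. We prove by induction that

$$\Delta_j(W)\le tb_j+\eta_{q_j}\quad\text{whenever }(I_j(t),W)\in\mathcal P,\tag{4.5}$$

where

$$b_1=b_0+CL,\qquad b_j=\zeta\Big(q_jb_{j-1}+\frac{\eta_p}{\theta\nu}\Big)+CL.\tag{4.6}$$

*The first epoch.* Let $a$ consist of one entry of $U_1$ from each row of $I=I_1(t)$. Let $Z$ consist of $\Pi_0$ and all other entries. Given $Z$, the vector $a$ is uniform on a fraction $\mathbb P(E|Z)$ of the set in (S3). Hence $h(a|Z)\ge-tb_0-\gamma$ by (4.4).

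With the other entries fixed, $\omega_W$ determines $\omega$ by (R3), and then the equations in $I$ determine $a$. So $a\mapsto\omega_W$ is injective. Its derivative is $-(J^{-1})_{W,I}$ times a diagonal matrix with entries $\binom{m-1}{\alpha}x^\alpha$. By (R1), (R2) and (E3),

$$h(\omega_W|Z)\ge-t(b_0+CL)-\gamma.$$

By (4.3), $Z$ determines $Z_1$. This proves (4.5) for $j=1$.

*The induction step.* Let $j\ge2$, $q=q_j$, $R=R_q$ and $I=I_j(t)$. Let $a\in R^{tR}$ consist of the entries of $U_j$ in the rows $I$, and let $w$ consist of the entries of $U_{j-1}$. Let $Z$ consist of $\Pi_{j-1}$ and all entries outside $a$ and $w$. Then $(Z,a)=Z_{j-1}$, while $(Z,w)$ determines $Z_j$ by (4.3).

The entropy of $\mathcal A$ is $\log\operatorname{vol}Q+\log\mathbb P(E)$. By (E1), the entropy of $a$ given all other entries is therefore at least $-tRL+\log\mathbb P(E)$. The states add a factor of at most $2^{M/\theta}$ to the number of values of $\Pi_0$. Conditioning on $\Pi_{j-1}$ and using (S1) and (S2), we obtain

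$$h(a|Z)\ge-tRL-D.\tag{4.7}$$

The vectors $a$ and $w$ have opposite colours. Fix all other entries. The condition that a segment leads from one given state to another constrains at most one of $a,w$. So does a given value of $u$ or of $v$. Each level set of $\Pi_{j-1}$ is thus a product set, and under $\mathbb P$ the vectors $a,w$ are independent given $Z$. Conditioning on $E$ changes their conditional law by relative entropy $\log(1/\mathbb P(E|Z))$. By (E4) and (4.4),

$$\mathrm I(a;w|Z)\le\gamma.$$

Given $(Z,a)$, draw independent copies $w^1,\dots,w^R$ of $w$. Then (E4) and (4.7) give

$$h(a|Z,w^1,\dots,w^R)\ge-tRL-D-R\gamma.\tag{4.8}$$

Let $\omega^l$, $x^l$ and $J_l$ belong to the tensor in which $w$ is replaced by $w^l$. With all entries except $a$ fixed, consider the map

$$\Psi:a\longmapsto(\omega^1_W,\dots,\omega^R_W)\in R^{tR}.$$

For $i\in I$, let $X_i=((x^l)^\beta)_{l,\beta}$, where $\beta$ runs over the $R$ sets of row $i$ of $U_j$. Implicit differentiation gives

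$$\frac{\partial\omega_W^l}{\partial a_{i,\beta}}=-(J_l^{-1})_{W,i}\binom{m-1}{\alpha_0+\beta}(x^l)^{\alpha_0}(x^l)^\beta.$$

Up to permutations and diagonal factors, $\Psi'$ is thus the product of two block diagonal matrices, with blocks $(J_l^{-1})_{W,I}$ and $X_i$ respectively. By (R1) and (R2),

$$\log|\det\Psi'|\ge-CtRL+\sum_{i\in I}\log|\det X_i|.\tag{4.9}$$

Fix $i$. Use its order of the variables, with occurrence numbers $d_1\ge\dots\ge d_\nu\ge d_{\nu+1}=0$ and initial sets $W_1,\dots,W_\nu$. The points $x^l$ are independent copies of $x$ given $Z_{j-1}$. In the notation of Lemma 4.1, summation by parts and the induction hypothesis give

$$\sum_vd_vh_v=\sum_{r=1}^\nu(d_r-d_{r+1})\Delta_{j-1}(W_r)\le qRb_{j-1}+d_1\eta_p.$$

Moreover, $d_1\le\nu^{q-1}\le R/(\theta\nu)$. Lemma 4.1 yields

$$\mathbb E\log^-|\det X_i|\le\zeta R\Big(qb_{j-1}+\frac{\eta_p}{\theta\nu}\Big)+CRL.\tag{4.10}$$

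In particular, all $X_i$ are almost surely nonsingular.

On the open set where they are nonsingular, $\Psi$ is injective. Indeed, if $\Psi(a)=\Psi(a')$, then all $R$ eigenpairs agree by (R3). Subtracting the $i$th equations gives a nonsingular homogeneous linear system for row $i$ of $a-a'$.

We may therefore apply (E3). Together with (E1), it gives

$$\begin{aligned}-R\Delta_j(W)&\ge R\,h(\omega_W|Z,w)\ge h(\Psi(a)|Z,w^1,\dots,w^R)\\&=h(a|Z,w^1,\dots,w^R)+\mathbb E\log|\det\Psi'|.\end{aligned}$$

Substituting (4.8)–(4.10) and dividing by $R$ proves (4.5).

*The output.* The output is determined by $Z_K$. For $W=\{1,\dots,\nu\}$, (E1) gives $\Delta_K(W)\ge\nu\log(1/2\varepsilon)$. Put $\chi=\eta_p/(\theta\nu)+CL$. By (4.5) and (4.6),

$$\log\frac1{2\varepsilon}\le b_K+\chi\le\zeta^K(p^{K-1}b_0+2s_K\chi).$$

Since $\nu\ge\theta n/2$,

$$2\chi\le CL+2^{m+3}\theta^{-m-3}\Big(\frac{M+M_0}{n^{p+1}}+\frac\gamma n\Big),$$

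and (4.2) follows.

For the last assertion, use $W=\{n\}$. Changing $q_K$ to $p+1$ at most doubles $b_K$, and $\eta_{p+1}\le\chi+\gamma$. Hence (4.5) gives $\log(1/2\varepsilon)\le2B+\gamma$. □

**Remark 4.6.** Theorem 4.5 also applies to adaptive algorithms, provided that $Q$ is regular for all pairs. Suppose that a deterministic algorithm succeeds on some set. On a fraction at least $N^{-T}$ of that set, it follows a single sequence of reads. There it agrees with the oblivious algorithm that has this sequence and the same transition maps. Passing to this subset adds $T\log N$ to $\gamma$, a cost that does not grow with the precision.

## 5 Complexity Results

### 5.1 The maximal order of convergence

**Theorem 5.1.** *Let $1\le p\le m-1$, $k\ge1$ and $0<\delta\le1$, and consider any branch.*

*(i) There is $\Lambda_1=\Lambda_1(m,\delta)$ such that, if $n\ge\Lambda_1^{k+1}$, every iteration of order $\rho\ge(1+\delta)p^k$ with $T\le(k+1-\delta)N$ reads and $S$ words satisfies*

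$$S\ge\Lambda_1^{-(k+1)}n^{p+1}.$$

*(ii) If $p\ge2$, then on every open set with compact closure in $\Omega$ there is an iteration of order $p^k$ with $kN$ reads and $Cp^kn^p$ words.*

*Proof.* Part (ii) follows by applying Algorithm 3.1 $k$ times.

For (i), we first find a regular cube. The coefficients of $x_n^{m-1}$ shift $F$ arbitrarily, so $\omega$ is a submersion. Thus some tensor in $\Omega$ has all $x_v\ne0$ and all $g_i(x)\neq0$. The last column of $J$ then has no zero entry, so every minor of $J$ becomes a nonzero polynomial in $G$ under (2.1). A small generic $G$ gives $\mathcal A^0\in\Omega$ at which all minors of $J$ are nonzero. By Lemma 4.4, a small cube $Q$ centred at $\mathcal A^0$ is $L$-regular for all pairs, for some $L$.

We now let $b\to\infty$, with implied constants independent of $b$. Put $\omega_0=\omega(\mathcal A^0)$ and

$$f(\mathcal A)=F(\mathcal A,\omega_0)=(\mathcal A-\mathcal A^0)\,x(\mathcal A^0)^{m-1}.$$

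If $Q$ is small enough, then $\|\omega(\mathcal A)-\omega_0\|\le\kappa\|f(\mathcal A)\|$ on $Q$ for some $\kappa$. Put $\xi=2^{-b}/\kappa$. Let $E_0$ be the set where $\|f\|\le\xi$ in the concentric cube of half the side length.

Fix the random choices so that the iteration succeeds on at least half of $E_0$. Remark 4.6 gives one sequence of reads and a success set $E\subset E_0$ with $\mathbb P(E)\ge\mathbb P(E_0)/(2N^T)$. Take the colouring of this sequence for $K=k+1$. Split $f=f_1+f_2$ into the contributions of the red entries and of the others. With coordinatewise rounding, define

$$u=\lfloor f_1/\xi\rfloor,\qquad v=\lfloor f_2/\xi\rfloor,\qquad E'=\{\mathcal A\in Q:\|u+v\|\le3\}.$$

Then $E_0\subset E'\subset\{\|f\|\le5\xi\}$. The affine map $f$ is onto $R^n$ and vanishes at the centre of $Q$, so $\mathbb P(E_0)$ and $\mathbb P(E')$ are both $\Theta(\xi^n)$. Also, $(u,v)$ takes $O(\xi^{-2n})$ values. Hence (S1) and (S2) hold with $\gamma=O(1)$ and $M_0=3nb+O(1)$.

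An entry in row $i$ affects only $u_i$ or $v_i$, and leaves it unchanged on an interval of length $\Theta(\xi)$. Since $E$ is away from the boundary of $Q$, (S3) holds with $b_0=b+O(1)$.

Apply (4.2) with $M=Sb$ and $\varepsilon=C_02^{-\rho b}$, divide by $b$, and pass to the limit. Since $s_K\le Kp^k$,

$$1+\delta\le\zeta^K\Big(1+K\Lambda^K\frac{S+3n}{n^{p+1}}\Big).$$

If $S<\Lambda_1^{-K}n^{p+1}$ and $n\ge\Lambda_1^K$, the right side is at most

$$\exp(2K\Lambda_1^{-K})\big(1+4K(\Lambda/\Lambda_1)^K\big).$$

For large $\Lambda_1$, this is less than $1+\delta$ for every $K$, a contradiction. □

**Corollary 5.2.** *Fix $m$, $k\ge1$ and $\rho>1$. For large $n$, on any nonempty open set with compact closure in the domain of a branch, the number of words necessary and sufficient for order $\rho$ with $kN$ reads is*

$$\Theta(n^r),\qquad r=\min\{m,\lceil\rho^{1/k}\rceil\}.$$

*Proof.* Since $\rho>(r-1)^k$, the lower bound is Theorem 5.1(i) with $p=r-1$. If $r<m$, use (ii) with $p=r$. If $r=m$, store the whole tensor to accuracy $2^{-\rho b}$ and return its eigenpair. □

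Table 1: Memory necessary and sufficient for a fixed order $\rho$ when $m\ge5$

| Words | $N$ reads | $2N$ reads | Attained by |
|---|---|---|---|
| $\Theta(n^2)$ | $1<\rho\le2$ | $1<\rho\le4$ | Newton's method |
| $\Theta(n^3)$ | $2<\rho\le3$ | $4<\rho\le9$ | Chebyshev's method |
| $\Theta(n^4)$ | $3<\rho\le4$ | $9<\rho\le16$ | the quartic method |
| $\Theta(n^m)$ | $\rho>m-1$ | $\rho>(m-1)^2$ | storing the tensor |

### 5.2 The Perron pair of a random positive tensor

Let $g(x)=n^{m-1}x^{[m-1]}$ and $\Omega=(1/2,3)^N$, and let $\omega(\mathcal A)$ be the Perron pair. Thus $\lambda$ is the largest H-eigenvalue divided by $n^{m-1}$. A *random positive tensor* is uniform on $[1,2]^N$. Below, $n$ is sufficiently large, and success probabilities include the choice of the tensor.

**Lemma 5.3.** *The Perron pair is a branch on $\Omega$. Its coordinates lie in $[c,C]$, $\|J^{-1}\|\le Cn^{1-m}$, and $\omega$ is $C$-Lipschitz.*

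*Proof.* Put $y=\mathcal Ax^{m-1}$. Then $x_i^{m-1}=y_i/y_n\in[1/6,6]$ and $\lambda=n^{1-m}y_n\in[1/12,18]$. The matrix

$$H_{ij}=\frac{x_j\,\partial y_i/\partial x_j}{(m-1)y_i}$$

is stochastic, with entries at least $c/n$. With $z_j=dx_j/x_j$ and $z_n=0$, the system $J\,d\omega=f$ becomes

$$(Hz)_i-z_i-\frac{d\lambda}{(m-1)\lambda}=\frac{f_i}{(m-1)y_i}.$$

The matrix $H$ contracts $\max z-\min z$ by a factor $1-c$. Since $z_n=0$, it follows that $\|z\|$ and $|d\lambda|$ are at most $Cn^{1-m}\|f\|$. The implicit function theorem and Theorem 2.2 show that $\omega$ is a branch.

Each component of $n^{1-m}F$ is a polynomial in $(\mathcal A,\omega)$ of degree at most $m$, whose coefficients have absolute sum 2. Its derivatives are therefore bounded by $C$ in the region considered. This gives the Lipschitz bound. □

**Lemma 5.4.** *For any nonempty family $\mathcal P$ of pairs, $[1,2]^N$ can be tiled by equal cubes, of which a fraction $1-o(1)$ are $L$-regular for $\mathcal P$ with $L=C\log(n|\mathcal P|)$.*

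*Proof.* Let $G$ have independent uniform entries in $[-\tau,\tau]$, where $\tau=n^{-m-2}$. The map $\Sigma_G$ preserves the Perron pair, has inverse $\Sigma_{-G}$, and moves a tensor by at most $Cn\tau$. Its derivative differs from the identity in only $n$ rows, by a matrix of norm at most $Cn\tau$. So its Jacobian determinant is $1+o(1)$. Since $Nn\tau\to0$, it changes the uniform law on $[1,2]^N$ by $o(1)$ in total variation.

Fix $\mathcal A$ and $(I,W)$, and put $X=J(\Sigma_G\mathcal A)_{I^c,W^c}$ and $\kappa=n^{m+5}|\mathcal P|$. Suppose that $\|Xz\|<1/\kappa$ for some $\|z\|=1$. The last column of $J$ has entries of size at least $cn^{m-1}$, while $\|J\|\le Cn^{m-1}$. Hence $|z_v|\ge c$ for some $v<n$. Column $v$ of $X$ is then within $C/\kappa$ of the span of the others.

Given the other columns, choose a linear functional that vanishes on them and whose coefficients have absolute sum 1. One coefficient has size at least $1/n$, so the last event has probability at most $Cn/(\kappa\tau)$. Sum over $v$ and over $\mathcal P$. With probability $1-o(1)$, a random positive tensor satisfies $\|(J_{I^c,W^c})^{-1}\|\le\kappa$ for all pairs in $\mathcal P$.

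Use cubes of side $\kappa^{-3}$. By Lemmas 5.3 and 4.4, every cube that contains such a tensor is regular with $L=C\log\kappa$. □

**Theorem 5.5.** *Let $b\ge nN$ and $1\le S\le N$. Consider randomized adaptive algorithms with $Sb$ bits that return the Perron pair of a random positive tensor within $2^{-b}$ with probability at least $1/2$.*

*(i) Every such algorithm makes at least $cN\log(N/S)-CN$ reads. For $m\ge3$, returning $\lambda$ alone requires at least $cN\log(n^{m-1}/S)-CN$ reads.*

*(ii) If $m\ge3$ and $S\ge Cn^2$, then $N\log(N/S)+CN$ reads suffice.*

*Proof.* (i) Put $K=\lceil T/N\rceil+1$ and $\delta=1$. If $\Lambda^K>n$, both bounds follow from $\log N\le m\log n$. Suppose that $\Lambda^K\le n$, and fix the random choices of the algorithm so that it still succeeds with probability at least $1/2$.

Apply Lemma 5.4 to all pairs. There are at most $4^n$ of them, so $L\le Cn$. On some regular cube, the algorithm succeeds with probability at least $1/4$. Use Remark 4.6 and Theorem 4.5 with the trivial start, $p=m-1$ and $\gamma=2+T\log N$. This gives

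$$b\le C^K\Big(n+\frac{Sb}{n^m}+N\log n\Big).$$

Since $b\ge nN$, we have $1\le C^K(S/N+n^{-1/2})$. Therefore

$$K\ge c\log\min\{N/S,\sqrt n\}-C\ge c'\log(N/S)-C.$$

For $\lambda$ alone, use the last assertion of Theorem 4.5 with $p=m-2$. The same inequality for $b$ holds with $n^{m-1}$ in place of $n^m$.

(ii) Read the tensor once, and store each entry with $\lfloor Sb/(2N)\rfloor$ bits. The Perron pair of the stored tensor requires no further reads. By Lemma 5.3, it is within $C2^{-Sb/(2N)}$ of $\omega(\mathcal A)$. Now apply Algorithm 3.1 with $p=2$ to $n^{1-m}F$, for which the constants in Lemma 3.1 depend only on $m$. It reaches accuracy $2^{-b}$ in $\log(N/S)+C$ steps, using $Cn^2b$ bits. □

**Theorem 5.6.** *Let $2\le p\le m-1$ and $p<s<p+1$. There is $c=c(m,s)>0$ such that the following holds for $\log n\le b\le n^c$. Among randomized oblivious algorithms with $n^s$ bits that return the Perron pair of a random positive tensor within $2^{-b}$ with probability at least $1/2$, the least number of reads is*

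$$N\Big(\log_p\frac b{\log n}+O(1)\Big).$$

*If $p\le m-2$, the same holds for $\lambda$ alone.*

*Proof.* For the lower bound, fix the random choices as before, and put $K=\lceil T/N\rceil+1$ and $\delta=1$. We may assume $K\le\log_pb+2$. For small $c$, this gives $\Lambda^K\le n^{p+1-s}$.

The family $\mathcal P$ of Theorem 4.5 now does not depend on the tensor. Lemma 5.4 gives a regular cube with $L\le C\log n$ on which the success probability is at least $1/4$. With the trivial start and $\gamma=2$, either assertion of Theorem 4.5 gives $b\le Cp^K\log n$, as required.

For the upper bound, let $\mathbf 1$ be the vector of ones. By Hoeffding's inequality, with probability $1-o(1)$ all components of $n^{1-m}\mathcal A\mathbf 1^{m-1}$ are within $n^{-1/3}$ of $3/2$. Rescaling each row by $1+O(n^{-1/3})$ then produces a tensor with Perron pair $\omega_0=(1,\dots,1,3/2)$. By Lemma 5.3, $\|\omega(\mathcal A)-\omega_0\|\le Cn^{-1/3}$.

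Starting from $\omega_0$, $k$ steps of Algorithm 3.1 give error at most $n^{-p^k/4}$. So $\log_p(b/\log n)+O(1)$ steps suffice. They use $Cn^pb\le n^s$ bits if $c<s-p$. □

**Remark 5.7.** Three cases are not settled here. Theorem 5.6 is not proved for adaptive reads. The bound of Theorem 5.5(i) is not claimed to be tight for $S=o(n^2)$. Finally, the proofs vary the rows independently, so they do not cover algorithms designed only for fully symmetric tensors.
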